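\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bT{\mathbb{T}}
\def\bS{\mathbb{S}}
\def\bX{\mathbb{X}}
\def\un{\mathrm{unif}}

\title{The Nearest Neighbor Information Estimator Obeys the\\ Maximum Entropy Principle in Dimension Two,\\ and Its Newtonian Version in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a torus or a sphere, the uniform density has the largest entropy. We ask whether it also has the largest expected Kozachenko--Leonenko (KL) estimate, when the sample size is fixed and the competing densities are arbitrary. We prove that in every dimension $d$ and at every sample size, the uniform density minimizes the mean of every nonincreasing subharmonic function of the nearest neighbor distance (on the torus, distances are capped at $1/2$). This answers the question affirmatively for the first neighbor KL estimator when $d\le2$, and for its R\'enyi versions of order in $[2-2/d,2)$ when $d\ge3$. We also show that on high-dimensional tori no fixed order in $[1,3/2)$ has this property, and that the largest expected KL estimate there is governed by the optimal sphere packing density.
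\end{abstract}

\section{Introduction}

Entropy estimators are often maximized, or compared with the largest possible entropy. Nearest neighbor statistics serve as tests of uniformity on flat and curved spaces~\cite{ehy}. In representation learning, the KoLeo regularizer~\cite{koleo,dino} maximizes a nearest neighbor entropy estimate over small batches, with the aim of making features uniform on a sphere. These uses are motivated by the fact that the uniform distribution maximizes the entropy. At a fixed batch size, however, stochastic optimization acts on the mean of the estimator, which is a different functional. This paper studies the maximum of that functional.

Let $\bX$ be the torus $\bT^d=\mathbb{R}^d/\mathbb{Z}^d$ or the unit sphere $\bS^d\subset\mathbb{R}^{d+1}$, with its geodesic distance and its uniform probability measure $\lambda$. Let $X_1,\dots,X_n$ be independent with law $d\mu=f\,d\lambda$. The entropy satisfies
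\begin{equation}
h(f)=-\int f\ln f\,d\lambda\le0,
\end{equation}
with equality only for $f=1$. Write $R_{i,k}$ for the distance from $X_i$ to the $k$-th closest of the other sample points, and $B(x,r)$ for the closed ball. The Kozachenko--Leonenko (KL) estimator~\cite{kl} is
\begin{equation}\label{eq:kl}
\hat h_{n,k}=\ln n-\psi(k)+\frac1n\sum_{i=1}^n\ln v(R_{i,k}).
\end{equation}
Here $\psi$ is the digamma function, $v(r)=\lambda(B(x,r))$ on the sphere, and $v(r)=V_dr^d$ on the torus, where $V_d$ is the volume of the Euclidean unit ball. Similarly, a multiple of $\sum_iR_{i,k}^{-\alpha}$ estimates $\int f^q d\lambda$, and hence the R\'enyi entropy of order $q=1+\alpha/d$~\cite{lps}.

The bias of~\eqref{eq:kl} has been studied closely under smoothness assumptions~\cite{df,bsy,jgh}. Our question comes from the work of Jiao, Gao and Han~\cite{jgh}, who proved near minimax optimality over H\"older balls on the torus. One step of their proof uses no smoothness at all. Let $f_t(x)$ be the average of $f$ over $B(x,t)$, and let $M(x)=\sup_{t\le1/2}1/f_t(x)$. The Besicovitch covering lemma gives $\mu\{M>y\}\le C_d/y$ for every density~\cite[Lemma 3]{jgh}. Up to terms that vanish as $n\to\infty$, it follows that
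\begin{equation}\label{eq:besi}
\bE_f\hat h_{n,k}\le\int\ln M\,d\mu\le\ln C_d+1
\qquad\text{uniformly in }f.
\end{equation}
The entropy itself obeys this bound with zero on the right. \emph{Can the constant in~\eqref{eq:besi} be replaced by zero? More precisely, does the uniform density maximize $\bE_f\hat h_{n,k}$?}

Two extreme cases are understood. For $n=2$, the mean of the estimator is a logarithmic or Riesz energy, which is quadratic in $f$. On the sphere with the chordal distance, positive definiteness shows that the uniform law is extremal~\cite[Chapter 6]{bhs}. For a fixed density and $n\to\infty$, the comparison follows from consistency~\cite{dg,ehy}. Neither argument reaches the general question. For $n\ge3$ the mean is a form of degree $n$ in $f$, and we will see that the limit in $n$ need not commute with the supremum over $f$. Hardin, Saff and Vlasiuk~\cite{hsv} study nearest neighbor Riesz energies of optimally placed points. Their problem has no independence constraint, and we are not aware of an earlier extremal theorem for independent points with $n\ge3$ and $d\ge2$.

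\subsection{Main Contribution}

Let $\rho=1/2$ on the torus and $\rho=\pi$ on the sphere. For $0<t\le\rho$ put
\begin{equation}
a(t)=\lambda(B(x,t)),\qquad S(t)=a'(t).
\end{equation}
Thus $S(t)=dV_dt^{d-1}$ on $\bT^d$, and $S(t)$ is a constant multiple of $\sin^{d-1}t$ on $\bS^d$.

\begin{definition}\label{def:loss}
A function $\Phi:(0,\infty)\to\mathbb{R}$ is a \emph{subharmonic loss} if
\begin{equation}\label{eq:loss}
\Phi(r)=\Phi(\rho)+\int_{r\wedge\rho}^{\rho}\frac{w(t)}{S(t)}\,dt
\end{equation}
for a nonincreasing function $w\ge0$ on $(0,\rho)$ that is not identically zero.
\end{definition}

The name comes from the radial Laplacian $(S\Phi')'/S=-w'/S$. The definition says that $\Phi$ is nonincreasing, is constant from $\rho$ on, and is subharmonic as a radial function on the punctured ball of radius $\rho$. The borderline examples on the torus are the Newtonian kernels, $-\ln(r\wedge\frac12)$ for $d=2$ and $(r\wedge\frac12)^{2-d}$ for $d\ge3$. Our main result is the following.

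\begin{theorem}\label{thm:main}
Let $\bX$ be $\bT^d$ or $\bS^d$ with $d\ge1$, and let $\Phi$ be a subharmonic loss. For every $n\ge2$, every $1\le k\le n-1$ and every density $f$,
\begin{equation}\label{eq:main}
\sum_{j=1}^k\bE_f\,\Phi(R_{1,j})\ \ge\ \sum_{j=1}^k\bE_{\un}\,\Phi(R_{1,j}).
\end{equation}
Suppose that the right side is finite, and that $d\ge2$ or $w$ is strictly decreasing. Then equality holds only if $f=1$ almost everywhere.
\end{theorem}

In dimensions one and two, the theorem covers the KL estimator.

\begin{corollary}\label{cor:shannon}
Let $n\ge2$, and let $f$ be any density.
\begin{enumerate}
\item On the circle $\bT^1$ and on the sphere $\bS^2$,
\begin{equation}
\bE_f\hat h_{n,1}\le\bE_{\un}\hat h_{n,1}=\ln n-\psi(n),
\end{equation}
with equality only for the uniform density. The same is true of $\frac1k\sum_{j\le k}\hat h_{n,j}$ for every $k\le n-1$.
\item On $\bT^2$, the uniform density is the unique maximizer of the mean of each of these estimators when distances are capped at $1/2$. Without the cap,
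\begin{equation}\label{eq:T2}
\bE_f\hat h_{n,1}\le\frac5n-H_n(f),
\end{equation}
where
\[
H_n(f)=\frac{2}{\pi n}\int_0^{1/2}\left[\int\big(1-\mu(B(x,t))\big)^n d\lambda(x)-(1-\pi t^2)^n\right]\frac{dt}{t^3}\ \ge\ 0 .
\]
Moreover, $-H_n(f)\to h(f)$ for every bounded $f$.
\end{enumerate}
\end{corollary}

By~\cite[Theorem 1]{jgh}, the left side of~\eqref{eq:T2} also tends to $h(f)$ when $f$ is H\"older continuous. So~\eqref{eq:T2} is asymptotically an equality at every such density. In higher dimensions, Theorem~\ref{thm:main} covers the R\'enyi estimators of order $q\in[2-2/d,2)$.

\begin{corollary}\label{cor:renyi}
Let $d\ge3$, $d-2\le\alpha<d$ and $n\ge2$. On $\bS^d$, the uniform density is the unique minimizer of $\bE_f\big[(\min_{j\ne1}\|X_1-X_j\|)^{-\alpha}\big]$, where $\|\cdot\|$ is the Euclidean norm. On $\bT^d$, it is the unique minimizer of $\bE_f[(R_{1,1}\wedge\frac12)^{-\alpha}]$.
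\end{corollary}

The next two results show that restrictions of this kind are needed. The first identifies the best constant in~\eqref{eq:besi} up to an explicit error. Let $Z_d$ be $2^d$ times the largest density of a packing of $\mathbb{R}^d$ by equal balls, and let $\Lambda_{n,k,d}=\sup_f\bE_f\hat h_{n,k}$, where $f$ ranges over all densities on $\bT^d$.

\begin{theorem}\label{thm:packing}
For all $d\ge1$ and $k\ge1$,
\begin{equation}
\ln Z_d-\frac{\ln(d\ln(4d))}{k}-3\ \le\ \liminf_{n\to\infty}\Lambda_{n,k,d}\ \le\ \limsup_{n\to\infty}\Lambda_{n,k,d}\ \le\ \ln Z_d+2 .
\end{equation}
In addition, $\liminf_{k\to\infty}\liminf_{n\to\infty}\Lambda_{n,k,d}\ge\ln Z_d$.
\end{theorem}

The second shows that the exponent $d-2$ in Corollary~\ref{cor:renyi} is asymptotically within a factor of two of the best possible on the torus. Put $\Phi_\alpha(r)=(r\wedge\frac12)^{-\alpha}$ for $\alpha>0$, and $\Phi_0(r)=-\ln(r\wedge\frac12)$.

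\begin{theorem}\label{thm:exponent}
For each $\theta_0\in[0,1/2)$ there is a $d_0$ with the following property. If $d\ge d_0$ and $0\le\alpha\le\theta_0d$, then for all large $n$ some smooth density $\frac12\le f\le\frac32$ on $\bT^d$ satisfies $\bE_f\Phi_\alpha(R_{1,1})<\bE_{\un}\Phi_\alpha(R_{1,1})$. For $\theta_0=0$ one can take $d_0=12$.
\end{theorem}

\begin{remark}
The sum over $j\le k$ in Theorem~\ref{thm:main} cannot be replaced by its last term. Indeed $Z_1=2$ and $Z_2\ge\pi$, so Theorem~\ref{thm:packing} shows that $\hat h_{n,k}$ violates the maximum entropy principle for large $k$ even when $d\le2$.
\end{remark}

We highlight three aspects of these results.
\begin{itemize}
\item Theorem~\ref{thm:main} is exact at every sample size and assumes nothing about $f$. On $\bS^2$, the KoLeo loss of~\cite{koleo} is a decreasing affine function of $\hat h_{n,1}$. The uniform density is therefore its unique population minimizer among densities, at every batch size. Corollary~\ref{cor:renyi} supplies a loss with this property on every sphere of higher dimension.

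\item The proof handles the random, location-dependent radius by an identity in place of a maximal inequality. The excess loss is the sum of a Jensen gap and the integral of a square. The main tool is Darboux's equation for spherical means~\cite{john}. Spreading a charge over a sphere whose radius is set by the nearest neighbor distance is an idea of Onsager~\cite{onsager}. Our use of radii that enclose a prescribed mass was suggested by the Legendre transform in Kiselman's minimum principle~\cite{kiselman}.

\item Theorem~\ref{thm:packing} ties the estimator to sphere packing. Klartag~\cite{klartag} proved that $Z_d\ge cd^2$ for a universal $c>0$, and a further factor $\ln\ln d$ was obtained in~\cite{ggs}. Hence the best constant in~\eqref{eq:besi} is at least $\ln d-\ln\ln(4d)-O(1)$ for every $k$. For $k=1$, the earlier bounds $Z_d\ge cd\ln d$ would not give divergence. The constant grows linearly in $d$ if and only if packings can be exponentially denser than $2^{-d}$.
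\end{itemize}

Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:future} lists the cases that remain open. The corollaries, Theorems~\ref{thm:packing} and~\ref{thm:exponent}, and two lemmas are proved in the appendices.

\subsection{Notations}

We write $x\wedge y=\min\{x,y\}$ and $\ln^+y=\max\{\ln y,0\}$. The symbols $\bE_f$ and $\bP_f$ refer to a sample from $f$, and $\bE_\un$ refers to $f=1$. The gradient $\nabla$ and the Laplace--Beltrami operator $\Delta$ always act on the space variable $x$. We use the standard fact that $\mu(B(X_1,R_{1,k}))\sim\mathsf{Beta}(k,n-k)$ for every density~\cite[Chapter 1]{bd}. The logarithm of this variable has mean $\psi(k)-\psi(n)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We write the expected loss as a positive mixture of a two-parameter family of functionals. We then show that the uniform density minimizes each member of the family. Subtracting a constant, we assume that $\Phi(\rho)=0$.

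For $p\in(0,1]$, define
\begin{equation}
m(x,t)=\mu(B(x,t)),\qquad Q_p(y)=\int_0^y(z\wedge p)\,dz,\qquad
D_p(t)=\int Q_p(m(x,t))\,d\lambda(x)-Q_p(a(t)).
\end{equation}
Fubini's theorem gives $\int m(x,t)\,d\lambda(x)=a(t)$. Since $Q_p$ is convex, Jensen's inequality shows that
\begin{equation}\label{eq:Dpos}
D_p(t)\ge0 .
\end{equation}
We need two lemmas about these quantities. Both are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:darboux}
Let $f$ be smooth, and put $U(x,t)=\int_0^t m(x,s)\,ds/S(s)$. Then for all $x\in\bX$ and $0<t<\rho$,
\begin{equation}\label{eq:darboux}
f(x)=\frac{\partial_tm(x,t)}{S(t)}-\Delta U(x,t).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:antipodal}
On $\bS^d$, every density satisfies $D_p(\pi-t)\le D_p(t)$ for all $p\in(0,1]$ and $0<t\le\pi/2$.
\end{lemma}

\subsection{Reduction to truncated ball masses}

Given $X_1=x$, the number of other sample points in $B(x,t)$ is $\mathsf{Bin}(n-1,m(x,t))$. Therefore
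\begin{equation}
\sum_{j=1}^k\bP_f(R_{1,j}\le t\mid X_1=x)=\chi(m(x,t)),
\qquad \chi(y)=\bE\big[\mathsf{Bin}(n-1,y)\wedge k\big].
\end{equation}
We have $\chi(0)=0$ and $\chi'(y)=(n-1)\,\bP(\mathsf{Bin}(n-2,y)\le k-1)$. This derivative is nonincreasing, and it is positive on $[0,1)$. Let $\nu$ be the finite measure on $(0,1]$ with $\nu((y,1])=\chi'(y)$ for $0\le y<1$. Then
\begin{equation}\label{eq:chi}
\chi(y)=\int(y\wedge p)\,\nu(dp),\qquad 0\le y\le1.
\end{equation}
Likewise, $w(t)=\omega((t,\rho])$ for almost every $t$, where $\omega$ is a nonzero $\sigma$-finite measure on $(0,\rho]$. On $\bS^d$ with $d\ge2$, the function $1/S$ is not integrable at $\pi$, so finiteness of $\Phi$ forces $\omega(\{\pi\})=0$. In every case, then, $S(\tau)>0$ for $\omega$-almost every $\tau$.

By~\eqref{eq:loss}, \eqref{eq:chi} and Tonelli's theorem,
\begin{equation}\label{eq:mixture}
\sum_{j=1}^k\bE_f\Phi(R_{1,j})
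=\int\!\!\int_0^\rho\chi(m(x,t))\frac{w(t)}{S(t)}\,dt\,d\mu(x)
=\iint A_{p,\tau}(f)\,\nu(dp)\,\omega(d\tau),
\end{equation}
where
\begin{equation}
A_{p,\tau}(f)=\int_0^\tau\!\!\int\frac{m(x,t)\wedge p}{S(t)}\,f(x)\,d\lambda(x)\,dt .
\end{equation}

\subsection{Lower bound on $A_{p,\tau}(f)$}

Put $\sigma(t)=-\frac{d}{dt}S(t)^{-2}$. Let $\tau^*=\tau$ on the torus and $\tau^*=\tau\wedge(\pi-\tau)$ on the sphere. Then $\sigma\ge0$ on $(0,\tau^*)$, with strict inequality when $d\ge2$. We claim that for every density $f$, every $p\in(0,1]$ and every $\tau\in(0,\rho]$ with $S(\tau)>0$,
\begin{equation}\label{eq:key}
A_{p,\tau}(f)\ \ge\ A_{p,\tau}(1)+\frac{D_p(\tau)}{S(\tau)^2}+\int_0^{\tau^*}D_p(t)\,\sigma(t)\,dt .
\end{equation}
It suffices to treat $\tau<\rho$, since the endpoint follows by letting $\tau\uparrow\rho$. We proceed in three steps.

\begin{enumerate}
\item \emph{An identity for smooth $f$.} The function $m/S$ is the bounded factor $a/S$ times a ball average of $f$. Hence it and its $x$-derivatives are bounded on $\bX\times(0,\tau]$. For fixed $t$, the function $m\wedge p$ is Lipschitz in $x$, with gradient $\mathbf 1(m<p)\nabla m$ almost everywhere. Multiply~\eqref{eq:darboux} by $(m\wedge p)/S$, integrate over $x$ and $t$, and integrate by parts in $x$. We obtain
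\begin{equation}\label{eq:two}
A_{p,\tau}(f)=\int_0^\tau\!\!\int\frac{(m\wedge p)\,\partial_tm}{S^2}\,d\lambda\,dt
+\int\!\!\int_0^\tau\mathbf 1(m<p)\,\frac{\nabla m}{S}\cdot\nabla U\,dt\,d\lambda .
\end{equation}
In the first term, $(m\wedge p)\,\partial_tm=\partial_tQ_p(m)$. In the second term, $\nabla m/S=\partial_t\nabla U$.

Because $f\ge0$, the mass $m(x,t)$ is nondecreasing in $t$. So the set $\{t\in[0,\tau]:m(x,t)<p\}$ is an interval with left endpoint $0$. Call its right endpoint $r(x)$. Since $\nabla U(x,0)=0$, the inner integral in the second term is
\[
\int_0^{r(x)}\partial_t\nabla U\cdot\nabla U\,dt=\frac12\big|(\nabla U)(x,r(x))\big|^2 .
\]
For $f=1$ we have $m=a$ and $\nabla U=0$. Subtracting this case from~\eqref{eq:two} gives
\begin{equation}\label{eq:identity}
A_{p,\tau}(f)-A_{p,\tau}(1)=\int_0^\tau\frac{D_p'(t)}{S(t)^2}\,dt+\frac12\int\big|(\nabla U)(x,r(x))\big|^2d\lambda(x).
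\end{equation}

\item \emph{The first term in~\eqref{eq:identity}.} We have $0\le D_p(t)\le\|f\|_\infty^2a(t)^2/2$, and $a(t)\le tS(t)$ for small $t$. Hence $D_p(t)/S(t)^2\to0$ as $t\to0$, and integration by parts gives
\[
\int_0^\tau\frac{D_p'(t)}{S(t)^2}\,dt=\frac{D_p(\tau)}{S(\tau)^2}+\int_0^\tau D_p(t)\,\sigma(t)\,dt .
\]
This proves~\eqref{eq:key} for smooth $f$ whenever $\tau^*=\tau$. The remaining case is the sphere with $\tau>\pi/2$. There $\sigma(\pi-t)=-\sigma(t)$, and $\sigma\ge0$ on $(0,\pi/2]$. By Lemma~\ref{lem:antipodal},
\[
\int_{\pi-\tau}^{\tau}D_p(t)\,\sigma(t)\,dt=\int_{\pi-\tau}^{\pi/2}\big(D_p(t)-D_p(\pi-t)\big)\,\sigma(t)\,dt\ge0 ,
\]
so~\eqref{eq:key} holds in this case too.

\item \emph{Arbitrary densities.} If densities $f_j$ converge to $f$ in $L^1$, their ball masses converge uniformly, and so do the associated functions $D_p$. By~\eqref{eq:Dpos} and Fatou's lemma, the right side of~\eqref{eq:key} is lower semicontinuous in $L^1$. Thus~\eqref{eq:key} passes from $f_j$ to $f$ as soon as $\limsup_jA_{p,\tau}(f_j)\le A_{p,\tau}(f)$.

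If $f$ is bounded, smooth it with the heat kernel. The approximants are bounded by $\|f\|_\infty$, and their ball masses divided by $S$ are at most $\|f\|_\infty a/S$. This is bounded on $(0,\tau]$, so $A_{p,\tau}(f_j)\to A_{p,\tau}(f)$.

For general $f$, take $f_j=(f\wedge j)/c_j$ with $c_j=\int(f\wedge j)\,d\lambda\uparrow1$. Then $f_j\le f/c_j$, which gives $A_{p,\tau}(f_j)\le c_j^{-2}A_{p,\tau}(f)$. The claim~\eqref{eq:key} follows.
\end{enumerate}

\subsection{Conclusion and the case of equality}

Let $Q(y)=\int_0^y\chi(z)\,dz$. By~\eqref{eq:chi},
\[
D(t):=\int D_p(t)\,\nu(dp)=\int Q(m(x,t))\,d\lambda(x)-Q(a(t))\ \ge\ 0 .
\]
Inserting~\eqref{eq:key} into~\eqref{eq:mixture}, we obtain
\begin{equation}\label{eq:remainder}
\sum_{j=1}^k\bE_f\Phi(R_{1,j})\ \ge\ \sum_{j=1}^k\bE_\un\Phi(R_{1,j})
+\int\left[\frac{D(\tau)}{S(\tau)^2}+\int_0^{\tau^*}D(t)\,\sigma(t)\,dt\right]\omega(d\tau).
\end{equation}
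The last term is nonnegative, which proves~\eqref{eq:main}.

Suppose now that the two sides of~\eqref{eq:main} are finite and equal, so that the last term vanishes. If $d\ge2$, then $\sigma>0$ on $(0,\tau^*)$, and $D(t)=0$ for almost every small $t$. If $w$ is strictly decreasing, then $\omega$ charges every open interval in $(0,\rho)$, and $D=0$ holds $\omega$-almost everywhere. In both cases $D(t_i)=0$ along some sequence $t_i\downarrow0$.

Since $\chi$ is strictly increasing, $Q$ is strictly convex. Hence $m(x,t_i)=a(t_i)$ for almost every $x$ and every $i$. The Lebesgue differentiation theorem gives $f=1$ almost everywhere, and the proof of Theorem~\ref{thm:main} is complete.

\section{Future directions}\label{sec:future}

For the first neighbor KL estimator on the torus, Corollary~\ref{cor:shannon} gives $\Lambda_{n,1,d}\to0$ when $d\le2$. The proof of Theorem~\ref{thm:exponent} shows that this fails when $d\ge12$. We have not decided the dimensions $3\le d\le11$. The logarithm is not a subharmonic loss there, and the gradient term in our identity no longer has a sign. We also do not know whether the uniform density remains the exact maximizer on $\bT^2$ when the cap is removed. Inequality~\eqref{eq:T2} gives this only up to $O(1/n)$.

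For power losses in high dimensions, our results leave open the exponents between roughly $d/2$ and $d-2$. We conjecture that the threshold is $(\frac12+o(1))d$, which corresponds to R\'enyi order $3/2$. Under the uniform density, $R_{1,1}^{-\alpha}$ has finite variance only for $\alpha<d/2$. So for $d\ge4$ the losses in Corollary~\ref{cor:renyi} have the right minimizer but infinite variance. It would be useful to find a nearest neighbor loss with both the right minimizer and a moderate variance.

\appendix

\section{Proof of Corollaries~\ref{cor:shannon} and~\ref{cor:renyi}}

\subsection{Proof of Corollary~\ref{cor:shannon}}

Take $\Phi(r)=-\ln v(r\wedge\rho)$, so that $w=Sv'/v=S^2/a$. On $\bT^1$ this gives $w(t)=2/t$. On $\bS^2$ we have $a(t)=\sin^2(t/2)$, and so $w(t)=\cos^2(t/2)$. On $\bT^2$ it gives $w=4\pi$. Theorem~\ref{thm:main} and its equality statement apply in all three cases.

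On $\bT^1$ and $\bS^2$ no distance exceeds $\rho$, so the cap has no effect. Under the uniform density, $v(R_{1,j})\sim\mathsf{Beta}(j,n-j)$, and therefore $\bE_\un\hat h_{n,j}=\ln n-\psi(n)$. This proves the first part, together with the statement about the capped estimators on $\bT^2$.

We turn to~\eqref{eq:T2}. Let $\hat h^\circ$ be $\hat h_{n,1}$ with distances capped at $1/2$. In~\eqref{eq:remainder} we now have
\[
\omega=4\pi\delta_{1/2},\qquad\sigma(t)=\frac1{2\pi^2t^3},\qquad Q(y)=y+\frac{(1-y)^n-1}{n}.
\]
Dropping the term $D(\tau)/S(\tau)^2$ gives $\bE_f\hat h^\circ\le\bE_\un\hat h^\circ-H_n(f)$, and $H_n(f)\ge0$ because $D\ge0$. Since $\pi(r\wedge\frac12)^2\le\lambda(B(x,r))$, we also have $\bE_\un\hat h^\circ\le\ln n-\psi(n)\le1/n$.

To remove the cap, divide $\bT^2$ into nine squares of side $1/3$, with $\mu$-masses $p_1,\dots,p_9$. Each square has diameter less than $1/2$, so
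\[
\bP_f(R_{1,1}>1/2)\le\sum_{i=1}^9p_i(1-p_i)^{n-1}\le\frac9{2n}.
\]
As $R_{1,1}\le1/\sqrt2$, removing the cap increases $\ln v(R_{1,1})$ by at most $\ln2$, and only on this event. Now~\eqref{eq:T2} follows from $1+\frac92\ln2<5$.

Finally, let $f$ be bounded. The substitution $u=n\pi t^2$ gives
\[
H_n(f)=\int_0^{n\pi/4}\left[\int\Big(1-\frac{u f_t(x)}n\Big)^nd\lambda(x)-\Big(1-\frac un\Big)^n\right]\frac{du}{u^2},\qquad t=\sqrt{\frac{u}{n\pi}} .
\]
The bracket lies in $[0,1]$. By Taylor's formula and $\int f_t\,d\lambda=1$, it is also at most $u^2\|f\|_\infty^2/2$. Lebesgue differentiation and dominated convergence give
\[
H_n(f)\to\int_0^\infty\!\!\int\big(e^{-uf}-1+f\,(1-e^{-u})\big)\,d\lambda\,\frac{du}{u^2}=\int f\ln f\,d\lambda .
\]
For the last equality, note that $y\mapsto\int_0^\infty(e^{-uy}-1+y(1-e^{-u}))u^{-2}du$ is continuous on $[0,\infty)$, vanishes at $0$ and $1$, and has second derivative $1/y$. It therefore equals $y\ln y$.

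\subsection{Proof of Corollary~\ref{cor:renyi}}

On the torus, $\Phi_\alpha$ has $w(t)=\alpha dV_d\,t^{d-2-\alpha}$. On the sphere, two points at geodesic distance $t$ have Euclidean distance $c(t)=2\sin(t/2)$, and $\sin t=c(t)\cos(t/2)$. For $\Phi=c^{-\alpha}$, the function $w=-S\Phi'$ is thus a positive multiple of $c(t)^{d-2-\alpha}\cos^d(t/2)$.

In both cases $w$ is nonincreasing when $\alpha\ge d-2$. Under the uniform density, $\bP(R_{1,1}\le t)\le(n-1)a(t)$, so the expected loss is finite when $\alpha<d$. Theorem~\ref{thm:main} with $k=1$ completes the proof.

\section{Proof of Theorems~\ref{thm:packing} and~\ref{thm:exponent}}

\subsection{Upper bound in Theorem~\ref{thm:packing}}

The upper bound holds for every sample. Fix $0<r\le1$. A subset of $\bT^d$ with pairwise distances greater than $r$ lifts to a periodic packing of balls of radius $r/2$. It therefore has at most $Z_d/(V_dr^d)$ elements.

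Each sample point with $R_{i,k}>r$ has at most $k-1$ other sample points within distance $r$. Greedy coloring splits these points into $k$ classes, each with pairwise distances greater than $r$. Hence
\begin{equation}\label{eq:count}
\#\{i:R_{i,k}>r\}\le\frac{kZ_d}{V_dr^d}.
\end{equation}
Put $T_i=\frac nkV_d(R_{i,k}\wedge1)^d$. By~\eqref{eq:count}, for every $y>0$ the fraction of indices with $T_i>y$ is at most $Z_d/y$. So
\[
\frac1n\sum_{i=1}^n\ln T_i\le\ln Z_d+\int_{Z_d}^\infty\frac{Z_d}{y^2}\,dy=\ln Z_d+1 .
\]
At most $kZ_d/V_d$ indices have $R_{i,k}>1$, and always $R_{i,k}\le\sqrt d/2$. Consequently
\[
\hat h_{n,k}\le\ln k-\psi(k)+\ln Z_d+1+\frac{kZ_d}{nV_d}\,d\ln^+\frac{\sqrt d}2 .
\]
Since $\ln k-\psi(k)\le1/k\le1$, the upper bound follows.

\subsection{Lower bound in Theorem~\ref{thm:packing}}

For each $N$ we can choose $N$ points of $\bT^d$ with pairwise distances at least $s_N$, where $NV_ds_N^d\to Z_d$. To do so, take a periodic packing of nearly optimal density, keep the balls contained in a large cube, and rescale.

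Fix $\ell>0$ and $0<\varepsilon\le1/4$, and set $N=\lceil n/\ell\rceil$. Let $f$ be uniform on the union of the $N$ balls of radius $\varepsilon s_N$ centered at these points. Write $R=R_{1,k}$ and $Y=N\mu(B(X_1,R))$.

Since $\mu(B(x,r))\le\|f\|_\infty V_dr^d$, we always have $R^d\ge Y\varepsilon^ds_N^d$. If $Y>1$, then $B(X_1,R)$ meets at least two of the $N$ balls, so $R\ge(1-2\varepsilon)s_N$. Using the first bound when $Y\le1$ and the second when $Y>1$, we get
\[
\ln\frac{R^d}{s_N^dY}\ \ge\ d\ln(1-2\varepsilon)-d\ln(1/\varepsilon)\,\mathbf 1(Y\le1)-\ln^+Y .
\]
Because $Y/N\sim\mathsf{Beta}(k,n-k)$,
\[
\bE_f\hat h_{n,k}=\ln n-\psi(n)+\ln(NV_ds_N^d)+\bE_f\ln\frac{R^d}{s_N^dY}.
\]
As $n\to\infty$, the variable $Y$ converges in law to $G_k/\ell$, where $G_k\sim\mathsf{Gamma}(k,1)$. Its mean stays bounded, so $\ln^+Y$ is uniformly integrable. Therefore
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\Lambda_{n,k,d}\ \ge\ \ln Z_d+d\ln(1-2\varepsilon)-d\ln(1/\varepsilon)\,\bP(G_k\le\ell)-\bE\ln^+(G_k/\ell).
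\end{equation}

Choose $\varepsilon=1/(4d)$, put $L=d\ln(4d)>1$, and take $\ell=k/(eL^{1/k})$. Bernoulli's inequality gives $d\ln(1-2\varepsilon)\ge-\ln2$. From $k!\ge e(k/e)^k$ and $\ln^+y\le y/e$ we get
\[
\bP(G_k\le\ell)\le\frac{\ell^k}{k!}\le\frac1{eL},\qquad
\bE\ln^+\frac{G_k}\ell\le\ln\frac k\ell+\bE\ln^+\frac{G_k}k\le1+\frac{\ln L}k+\frac1e .
\]
Since $\ln2+1+2/e<3$, the stated lower bound follows.

For the last assertion of the theorem, take $\ell=(1-\varepsilon)k$ in~\eqref{eq:lower}. As $k\to\infty$ we have $G_k/k\to1$ in $L^2$, so the right side tends to $\ln Z_d+d\ln(1-2\varepsilon)+\ln(1-\varepsilon)$. Now let $\varepsilon\to0$.

\subsection{Proof of Theorem~\ref{thm:exponent}}

We look for a frequency at which an effective pair interaction has negative Fourier transform. This is the familiar mechanism of cluster formation for soft particles~\cite{likos}.

Put $\theta=\alpha/d\le\theta_0$, and let $\varphi(s)=\Gamma(\frac d2+1)(2/s)^{d/2}J_{d/2}(s)$, where $J_{d/2}$ is the Bessel function. Averaging over a ball of radius $t$ multiplies a plane wave of angular frequency $\xi$ by $\varphi(\xi t)$. Define
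\[
K(\xi)=\int_0^\infty u^{-\theta}e^{-u}\varphi(\xi u^{1/d})\,du .
\]

\emph{Step 1: it suffices to find $\xi>0$ with $K(\xi)<0$.} Take
\[
f(x)=1+\tfrac12\cos(2\pi\ell_nx_1),\qquad \ell_n=\big\lceil\xi(nV_d)^{1/d}/(2\pi)\big\rceil .
\]
For $t\le1/2$ and $u=nV_dt^d$, we have
\[
m(x,t)=\frac un\Big(1+\tfrac12\varphi(\xi_nu^{1/d})\cos(2\pi\ell_nx_1)\Big),
\]
where $\xi_n\to\xi$. The difference $\bE_f\Phi_\alpha(R_{1,1})-\bE_\un\Phi_\alpha(R_{1,1})$ is a positive multiple of
\[
I_n=\int_0^{nV_d2^{-d}}u^{-\theta-1}\left[\Big(1-\frac un\Big)^{n-1}-\int(1-m)^{n-1}f\,d\lambda\right]du .
\]
The bracket is a difference of two values of $\bP(R_{1,1}>t)$, each of which lies between $1-2u$ and $e^{-u/4}$. Its absolute value is thus at most $2u\wedge e^{-u/4}$, and dominated convergence applies. Let $C$ be the cosine of a uniform angle. Using $e^{-y}\ge1-y$, $\bE C=0$ and $\bE C^2=1/2$, we obtain
\[
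\lim_{n\to\infty}I_n=\int_0^\infty u^{-\theta-1}e^{-u}\Big(1-\bE\Big[(1+C/2)\,e^{-u\varphi(\xi u^{1/d})C/2}\Big]\Big)du\ \le\ \frac{K(\xi)}8<0 .
\]

\emph{Step 2: a consequence of $K\ge0$.} Suppose that $K\ge0$ on $(0,\infty)$. Recall that $|\varphi(s)|=O((1+s)^{-(d+1)/2})$. For $0<\operatorname{Re}z<d/2$, Fubini's theorem and the Mellin transform of $J_{d/2}$~\cite[\S13.24]{watson} give
\[
\mathcal M(z):=\int_0^\infty\xi^{z-1}K(\xi)\,d\xi
=2^{z-1}\,\Gamma\Big(\frac d2+1\Big)\,\Gamma\Big(1-\theta-\frac zd\Big)\frac{\Gamma(z/2)}{\Gamma(d/2+1-z/2)} .
\]
The right side is holomorphic for $0<\operatorname{Re}z<(1-\theta)d$. Landau's theorem~\cite[Chapter II, Theorem 5b]{widder} states that the Laplace transform of a nonnegative function is singular at the real point on its line of convergence. Apply it to the part $\xi\ge1$ of the integral, in the variable $\ln\xi$. It follows that the integral converges, and the formula holds, on the whole larger strip. In particular $|\mathcal M(z)|\le\mathcal M(\operatorname{Re}z)$ there.

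For $c>0$, let
\[
b(c,y)=\frac{|\Gamma(c+iy)|^2}{\Gamma(c)^2}=\prod_{j\ge0}\Big(1+\frac{y^2}{(c+j)^2}\Big)^{-1},
\]
which is nondecreasing in $c$. Take $z=d(\beta+i\eta)$ with $\frac12<\beta<1-\theta_0$, and put $c_0=(1-\beta)d/2+1$. Let $N$ be an integer with $0\le N\le\beta d/2-c_0$. Then
\begin{equation}\label{eq:ratio}
1\ \ge\ \frac{|\mathcal M(z)|^2}{\mathcal M(\beta d)^2}
=b(1-\theta-\beta,\eta)\,\frac{b(\beta d/2,\eta d/2)}{b(c_0,\eta d/2)}
\ \ge\ b(1-\theta_0-\beta,\eta)\prod_{j=0}^{N-1}\Big(1+\frac{(\eta d/2)^2}{(c_0+j)^2}\Big).
\end{equation}

\emph{Step 3: the contradiction.} Fix such a $\beta$. For large $d$, take $\eta=1$ and $N=\lfloor(\beta-\frac12)d-1\rfloor$. Since $c_0+j\le d/2$, every factor in the product is at least $2$. The right side of~\eqref{eq:ratio} then exceeds $1$ once $d$ is large in terms of $\theta_0$.

If $\theta_0=0$ and $d\ge12$, take $\beta=5/6$, $\eta=3/2$ and $N=3$. This is allowed because $\beta d/2-c_0=d/3-1\ge3$. We have $(\eta d/2)/(c_0+j)\ge9/(2+j)$, so the product is at least $\frac{85}4\cdot10\cdot\frac{97}{16}>1288$. Also
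\[
b(\tfrac16,\tfrac32)=\frac{b(\frac76,\frac32)}{82}\ge\frac{b(1,\frac32)}{82}=\frac1{82}\cdot\frac{3\pi/2}{\sinh(3\pi/2)}>\frac{0.084}{82}.
\]
The right side of~\eqref{eq:ratio} exceeds $1.3$, again a contradiction. In both cases $K$ takes a negative value, and Step 1 completes the proof.

\section{Proof of lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:darboux}}

In geodesic polar coordinates about $x$, and for radii below $\rho$, the measure $\lambda$ is $S(t)\,dt$ times the uniform law on directions. Hence $F(x,t)=\partial_tm(x,t)/S(t)$ is the mean of $f$ over the boundary of $B(x,t)$, and $F(x,t)\to f(x)$ as $t\to0$. The divergence theorem gives
\[
S(t)\,\partial_tF(x,t)=\int_{B(x,t)}\Delta f\,d\lambda .
\]
Integration over balls of a fixed radius commutes with $\Delta$. Indeed, both operators are diagonal in the Fourier basis on the torus, and in the basis of spherical harmonics on the sphere. So the right side equals $\Delta m(x,t)$. Dividing by $S$ and integrating from $0$ to $t$ gives $F(x,t)-f(x)=\Delta U(x,t)$, which is~\eqref{eq:darboux}.

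\subsection{Proof of Lemma~\ref{lem:antipodal}}

Up to a null set, $B(-x,\pi-t)$ is the complement of $B(x,t)$. Thus $m(-x,\pi-t)=1-m(x,t)$ and $a(\pi-t)=1-a(t)$. With $W(y)=Q_p(y)-Q_p(1-y)$, it follows that
\begin{equation}\label{eq:W}
D_p(t)-D_p(\pi-t)=\int W(m(x,t))\,d\lambda(x)-W(a(t)).
\end{equation}
The derivative $W'(y)=(y\wedge p)+((1-y)\wedge p)$ is concave on $[0,1]$ and symmetric about $1/2$. It is therefore a nonincreasing function of $|y-\frac12|$. In particular, $W$ is convex on $[0,\frac12]$.

Moreover, if $0\le s\le c\le\frac12$, then $c+s$ is at least as close to $\frac12$ as $c-s$ is, so $W'(c+s)\ge W'(c-s)$. Integrating in $s$ gives
\begin{equation}\label{eq:pair}
\frac{W(y)+W(y')}2\ge W\Big(\frac{y+y'}2\Big)\qquad\text{whenever }y,y'\ge0\text{ and }y+y'\le1 .
\end{equation}
For $t\le\pi/2$, the balls $B(x,t)$ and $B(-x,t)$ overlap in a null set. Hence $\bar m(x)=\frac12(m(x,t)+m(-x,t))$ lies in $[0,\frac12]$, and its mean under $\lambda$ is $a(t)$. Use the symmetry $x\mapsto-x$, then~\eqref{eq:pair}, and then Jensen's inequality on $[0,\frac12]$:
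\[
\int W(m(x,t))\,d\lambda(x)\ \ge\ \int W(\bar m(x))\,d\lambda(x)\ \ge\ W(a(t)).
\]
Together with~\eqref{eq:W}, this proves the lemma.

\end{document}
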